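\documentclass{amsproc}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Tournaments and Gaps in the $S^2$-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a matrix whose $det^{S^2}$ minors of order $4$ vanish in every basis can have nonzero minors of arbitrarily large order. For $d=\frac{3^n+1}{2}$ we construct a matrix with $d$ rows that has a nonzero minor of order $q\leq d$, in some basis, if and only if $2q$ is a sum of two powers of $3$. We also prove that the vanishing of the $q$-minors in every basis forces the vanishing of the $(q+1)$-minors when $q\leq 2$, and that this fails for every $q\geq 4$. The case $q=3$ remains open.
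\end{abstract}

\maketitle

\section{Introduction}

If all the minors of order $q$ of a matrix are zero, then by Laplace expansion so are all the larger minors. This is the reason why the rank can be defined through minors, and why an upper bound for it can be checked on submatrices of a single size.

The map $det^{S^2}$ is an analogue of the determinant whose arguments are indexed by the edges of a complete graph. It was introduced in dimension two in \cite{sta2}, studied in dimension three in \cite{lss}, and constructed in every dimension in \cite{m4}. In \cite{cp} Staic used its minors of order two to define matrices of $S^2$-rank one, and showed that, under additional hypotheses, this condition characterizes conditional probability matrices. He also proposed an extension \cite[Remark 3.2]{cp}: a matrix has $S^2$-rank $r$ if some $r$-minor is nonzero and all $(r+1)$-minors are zero. In this paper we examine how far the theory can be extended in this way.

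Read in a fixed basis, the definition does not determine a number: the orders of the nonzero minors can form any finite set that contains $1$ (Proposition \ref{prop:fixed}). The natural remedy is to require the minors to vanish in every basis. This works for $S^2$-rank one, since the vanishing of the $2$-minors in every basis implies that all larger minors vanish (Theorem \ref{th:two}). Our main result is that it fails for $S^2$-rank three, by an unbounded amount. More precisely, for $d=\frac{3^n+1}{2}$ there is a $d\times d(2d-1)$ matrix, whose columns are positive probability vectors, for which the orders of the nonzero minors, taken over all bases, are exactly the numbers $\frac{3^a+3^b}{2}\leq d$ (Theorem \ref{th:main}). The sequence of these numbers begins
$$1,\ 2,\ 3,\ 5,\ 6,\ 9,\ 14,\ 15,\ 18,\ 27,\ 41,\ \dots$$
Two further constructions apply also to orders in this sequence. For every $q\geq 4$ there is a matrix with a nonzero $(q+1)$-minor whose $q$-minors vanish in every basis (Theorem \ref{th:step}). For every sufficiently large $d$ there is a matrix with a nonzero $d$-minor whose $q$-minors vanish in every basis for all $12d^{2/3}\leq q\leq d-2$ (Theorem \ref{th:long}).

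We know of no earlier result comparing the vanishing of $det^{S^2}$ minors of different orders. The closest work evaluates $det^{S^2}$ on special matrices: those given by partitions of a complete graph into trees \cite{lss,m4}, and $S^2$-upper triangular matrices \cite{lip}. Our main examples come from tournaments. The iterated cyclic triangle behind Theorem \ref{th:main} is a classical tournament, which Steiner \cite{ste} used to show that all subtournaments of a prescribed size can be far from regular. Degree estimates alone do not account for the gap at order $4$, for which we need a second obstruction (Lemma \ref{lem:obstruction}).

\section{Preliminaries}

\subsection{The $det^{S^2}$ map and its minors}
We work over a field $k$ of characteristic zero and write $V_d=k^d$. By a matrix we mean a family $\mathfrak{V}=(v_{i,j})_{1\leq i<j\leq s}$ of columns $v_{i,j}\in V_d$. We regard the indices as the vertices of a complete graph, put $v_{j,i}=v_{i,j}$, and denote by $\mathfrak{V}|_F$ the restriction to a set $F$ of vertices. Linear maps are applied column by column.

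A \emph{motion} of $\mathfrak{V}$ is a family $f_1,\dots,f_s$ of linear forms on $V_d$ such that
\begin{equation}\label{eq:motion}
f_i(v_{i,j})=f_j(v_{i,j})\quad\text{for all } i<j.
\end{equation}
Every constant family is a motion. Suppose that $s=2d$. After setting one of the forms $f_i$ equal to zero, \eqref{eq:motion} becomes a square linear system of size $d(2d-1)$. Up to sign, its determinant depends neither on the chosen vertex nor on the numbering of the vertices, and it equals the value $det^{S^2}_d(\mathfrak{V})$ of the map from \cite{m4}. (The definition there uses the transposed system, with some rows and columns multiplied by $-1$.) Signs play no role below, and we mostly use the criterion
\begin{equation}\label{eq:criterion}
det^{S^2}_d(\mathfrak{V})\neq 0\quad\Longleftrightarrow\quad\text{every motion of $\mathfrak{V}$ is constant}.
\end{equation}
The language of motions comes from rigidity theory, where this determinant is known as the pure condition of a frame \cite{ww}.

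A \emph{$q$-minor} of $\mathfrak{V}$ is the value of $det^{S^2}_q$ on the matrix obtained by keeping $2q$ vertices and $q$ rows. The $1$-minors are the entries, up to sign.

\begin{definition}
We denote by $\Sigma(\mathfrak{V})$ the set of all $q\geq 1$ such that $\mathfrak{V}$ has a nonzero $q$-minor, and we put
$$\Sigma^*(\mathfrak{V})=\bigcup_{g\in GL_d(k)}\Sigma(g\mathfrak{V}).$$
If $q\notin\Sigma^*(\mathfrak{V})$ we say that the $q$-minors \emph{vanish in every basis}.
\end{definition}

Thus $\mathfrak{V}$ has $S^2$-rank $r$ in the sense of \cite{cp} when $r\in\Sigma(\mathfrak{V})$ and $r+1\notin\Sigma(\mathfrak{V})$. By \eqref{eq:criterion}, the columns of a matrix with nonzero $det^{S^2}_q$ span $V_q$. It follows that $q\in\Sigma^*(\mathfrak{V})$ if and only if $det^{S^2}_q(\pi\mathfrak{V}|_F)\neq 0$ for some set $F$ of $2q$ vertices and some linear map $\pi:V_d\to V_q$.

\subsection{Tournaments}
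A tournament $T$ is an orientation of a complete graph, and its order is its number of vertices. We read $i\to j$ as ``$i$ beats $j$''. For sets of vertices, $J\to K$ means that every vertex of $J$ beats every vertex of $K$. We write $d^+(j)$ for the out-degree of $j$, and
$$N[j]=\{j\}\cup\{i: i\to j\}.$$
A tournament is \emph{regular} if at every vertex the in-degree equals the out-degree. We denote by $T^+$ the tournament obtained from $T$ by adding a sink $\infty$, that is, a vertex beaten by all the others.

A nonempty set $X$ of vertices is a \emph{module} if every vertex outside $X$ either beats all of $X$ or is beaten by all of $X$. We then put
$$\delta_T(X)=|\{y\notin X: X\to y\}|-|\{y\notin X: y\to X\}|.$$
Single vertices are modules. If $Y$ is a module of the subtournament $X$, then $Y$ is a module of $T$ and
\begin{equation}\label{eq:delta}
\delta_T(Y)=\delta_X(Y)+\delta_T(X).
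\end{equation}
Since $\sum_{x\in X}\delta_X(x)=0$, the number $\delta_T(X)$ is the average of $\delta_T(x)$ over $x\in X$.

Let $C[T]$ be the tournament on $\mathbb{Z}_3\times T$ in which $(i,x)\to(i+1,y)$ for all $x,y$, and $(i,x)\to(i,y)$ when $x\to y$. Let $T_0$ be a single vertex and $T_{n+1}=C[T_n]$. Then $T_n$ is regular of order $3^n$, and $T_n^+$ is a subtournament of $T_{n+1}$.

\section{Minors of Order Two}

In this section we show that the condition of having $S^2$-rank one gives no information about the larger minors, unless it is imposed in every basis.

\begin{proposition}\label{prop:fixed}
Let $S$ be a finite set of positive integers with $1\in S$, and let $d=\max S$. There is a matrix $\mathfrak{V}$, whose columns are standard basis vectors of $V_d$, such that $\Sigma(\mathfrak{V})=S$.
\end{proposition}

\begin{proof}
Number the rows $0,\dots,d-1$, and regard a column equal to the $c$-th basis vector as an edge of color $c$. The equations \eqref{eq:motion} then split according to the rows. So a minor on the vertex set $F$ is nonzero if and only if each of the chosen colors forms a connected graph on $F$ (compare \cite{m4}).

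Take a block of vertices $\mathbb{Z}_{2m}$ for each $m\in S$, and give color $0$ to all edges between different blocks. Inside $\mathbb{Z}_{2m}$ use Walecki's decomposition: the edge $\{x,y\}$ has color $c\in\{0,\dots,m-1\}$ if $x+y\in\{2c,2c+1\}$. The edges of color $c$ form the Hamiltonian path
$$c,\ c+1,\ c-1,\ c+2,\ c-2,\ \dots,\ c+m.$$
Hence $S\subseteq\Sigma(\mathfrak{V})$.

Conversely, consider a nonzero $q$-minor on $F$ with $q\geq 2$. One of its colors differs from $0$, so $F$ lies in a single block $\mathbb{Z}_{2m}$. There it consists of $2q$ consecutive vertices on each of $q$ different paths. The alternate vertices of such a segment form two arcs $\{\alpha,\dots,\alpha+q-1\}$ and $\{\beta,\dots,\beta+q-1\}$, traversed in opposite directions. The ends of the first edge of the segment therefore add up to $\alpha+\beta+q-1$, and this number determines the color. A proper subset of $\mathbb{Z}_{2m}$ has at most one partition into two arcs of length $q$. Since $q\geq 2$, we conclude that $F=\mathbb{Z}_{2m}$ and $q=m\in S$.
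\end{proof}

The next lemma is a degenerate form of the gluing argument in \cite[Lemma 4.2]{cp}; see \cite{mar,sin} for related results on directions between points. Its proof uses two classical facts about graphs with at least two vertices.
\begin{itemize}
\item If an edge coloring of a complete graph has no triangle with three colors, then the vertices can be partitioned into at least two parts such that any two parts are joined in a single color, and at most two colors occur between the parts (Gallai \cite{gal}; see also \cite{gs}).
\item If a graph has no induced path on four vertices, then the graph or its complement is disconnected (Seinsche \cite{sei}).
\end{itemize}

\begin{lemma}\label{lem:plane}
Let $s\geq 2$ and let $\mathfrak{V}$ have nonzero columns in $V_2$. If all its $2$-minors vanish, then $\mathfrak{V}$ has a nonconstant motion.
\end{lemma}

\begin{proof}
Writing $f_i=det(p_i,\cdot)$, we identify a motion with a family of points $p_i\in V_2$ such that $p_i-p_j\in kv_{i,j}$. Color the edge $\{i,j\}$ by the line $kv_{i,j}$. If a triangle is not monochromatic, then its three columns satisfy exactly one linear relation up to a scalar. Its motions, modulo constants, then form a space of dimension one. We use induction on $s$, the case $s=2$ being clear.

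Suppose first that a triangle $abc$ has three colors. Fix a nonconstant motion $p$ of this triangle; the points $p_a,p_b,p_c$ are distinct. Let $X$ consist of $a,b,c$ and of all vertices $x$ such that $p$ extends to a motion of $\{a,b,c,x\}$, and fix such an extension $p_x$. If $x\notin X$, then a nonconstant motion of $\{a,b,c,x\}$, which exists by hypothesis, must be constant on the triangle. Hence the edges $xa$, $xb$, $xc$ have the same color.

Take distinct vertices $x,y\notin\{a,b,c\}$ with $y\in X$. Each of them forms a monochromatic triangle with at most one side of $abc$, so we may assume that neither $abx$ nor $aby$ is monochromatic. Let $p'$ be a nonconstant motion of $\{a,b,x,y\}$. After a translation we have $p'=tp$ on $\{a,b,y\}$ for some $t\in k$. If $x\in X$, then the triangle $abx$ gives $p'_x=tp_x$. Thus $t\neq 0$ and $p_x-p_y\in kv_{x,y}$. If $x\notin X$, then $abx$ has a nonconstant motion that takes equal values at $a$ and $b$, and so all its motions do. Thus $t=0$ and $p'_y=p'_a\neq p'_x$, which shows that $xy$ has the same color as $xa$.

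If $X$ contains all the vertices, then $p$ is the required motion. Otherwise every vertex outside $X$ is joined to $X$ in a single color. By induction there is a nonconstant motion on $a$ together with the vertices outside $X$, and we extend it to be constant on $X$.

Suppose now that no triangle has three colors. Choose one vertex from each part of a Gallai partition. If one of the two colors induced a path on four of these vertices, then so would the other, and the corresponding $2$-minor would be nonzero by \eqref{eq:criterion}. By Seinsche's theorem, the parts can therefore be split into two nonempty groups that are joined in a single color $kw$. Take $p_i=0$ on one group and $p_i=w$ on the other.
\end{proof}

\begin{theorem}\label{th:two}
If the $2$-minors of $\mathfrak{V}$ vanish in every basis, then $\Sigma^*(\mathfrak{V})\subseteq\{1\}$.
\end{theorem}

\begin{proof}
Suppose that $q\geq 3$ and that $\mathfrak{W}=\pi\mathfrak{V}|_F$ satisfies $det^{S^2}_q(\mathfrak{W})\neq 0$. The columns of $\mathfrak{W}$ are nonzero and $k$ is infinite, so there is a surjective linear map $\rho:V_q\to V_2$ that sends none of them to zero. By Lemma \ref{lem:plane}, the matrix $\rho\mathfrak{W}$ has a nonconstant motion $(f_i)$. Then $(f_i\circ\rho)$ is a nonconstant motion of $\mathfrak{W}$, which contradicts \eqref{eq:criterion}.
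\end{proof}

\section{Tournament Matrices}

In this section we associate matrices to tournaments, and we give conditions for their minors to be zero or nonzero.

\begin{definition}
Let $T$ be a tournament, and let $u=(u_i)_{i\in T}$ be a family of vectors in $V_d$. The \emph{tournament matrix} $\mathfrak{V}(T,u)$ is determined by
$$v_{i,j}=u_i\quad\text{whenever } i\to j.$$
A tournament of order $2q$ is \emph{nonsingular} if $det^{S^2}_q(\mathfrak{V}(T,u))\neq 0$ for some family $u$ in $V_q$. We denote by $\Sigma(T)$ the set of all $q$ such that $T$ has a nonsingular subtournament of order $2q$.
\end{definition}

By a positive probability vector we mean a vector of positive rational numbers with sum $1$.

\begin{lemma}\label{lem:generic}
Let $T$ be a tournament of order $2d$. There are positive probability vectors $u_i\in V_d$ such that $\mathfrak{V}=\mathfrak{V}(T,u)$ satisfies $\Sigma(\mathfrak{V})=\Sigma^*(\mathfrak{V})=\Sigma(T)$.
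\end{lemma}

\begin{proof}
Since $\pi\mathfrak{V}(T,u)|_F=\mathfrak{V}(F,\pi u)$, we have $\Sigma^*(\mathfrak{V})\subseteq\Sigma(T)$ for every choice of $u$. For each $q\in\Sigma(T)$ choose a nonsingular subtournament of order $2q$. Its minor on the first $q$ rows is a nonzero polynomial in the coordinates of $u$. The product of these polynomials is nonzero at some point with positive integer coordinates. Dividing each $u_i$ by the sum of its coordinates only rescales the columns, so these minors remain nonzero.
\end{proof}

\begin{lemma}\label{lem:build}
\begin{enumerate}
\item If $R$ is regular of order $2q-1$, then for all $u_i\in V_q$ we have
$$det^{S^2}_q(\mathfrak{V}(R^+,u))=\pm\prod_{j\in R}det\big[u_i\big]_{i\in N[j]}.$$
In particular $R^+$ is nonsingular.
\item If $T$ is nonsingular, then so is $C[T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first statement put $f_\infty=0$. The equations \eqref{eq:motion} are $f_j(u_j)=0$ for $j\in R$, and $f_j(u_i)-f_i(u_i)=0$ for $i\to j$ in $R$. Adding equations of the first kind to those of the second kind, we obtain the system $f_j(u_i)=0$ for $j\in R$ and $i\in N[j]$. Since $|N[j]|=q$, its matrix is block diagonal with square blocks. This proves the formula, and the product is nonzero for vectors in general position.

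For the second statement let $T$ have order $2q$, and choose $w_x\in V_q$ with $det^{S^2}_q(\mathfrak{V}(T,w))\neq 0$. The $2q$ vectors $w_x$ span $V_q$, so there are $w'_x\in V_q$ such that the pairs $(w'_x,w_x)$ form a basis of $V_q\oplus V_q$. Write $V_{3q}=E_0\oplus E_1\oplus E_2$, where each $E_i$ is a copy of $V_q$ and $i\in\mathbb{Z}_3$, and put
$$u_{(i,x)}=(w'_x,w_x)\in E_i\oplus E_{i+1}.$$
Let $f$ be a motion of $\mathfrak{V}(C[T],u)$, and fix $i$. The edges $(i-1,y)\to(i,x)$ show that the restriction of $f_{(i,x)}$ to $E_{i-1}\oplus E_i$ does not depend on $x$. The edges inside $\{i\}\times T$ then say that the restrictions to $E_{i+1}$ form a motion of $\mathfrak{V}(T,w)$, which must be constant. So $f_{(i,x)}=f_i$ does not depend on $x$. Now $f_{i-1}=f_i$ on $E_{i-1}\oplus E_i$, and $f_i=f_{i+1}$ on $E_i\oplus E_{i+1}$. All three forms therefore agree on every $E_i$, and $f$ is constant.
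\end{proof}

\begin{definition}
A tournament $T$ of even order is \emph{balanced} if $\delta_T(x)\leq 1$ for every vertex $x$, and $\delta_T(X)\geq 0$ for every module $X$ with at least two vertices.
\end{definition}

For a tournament of order $2q$, the first condition says that all out-degrees are at most $q$, or equivalently that all in-degrees are at least $q-1$. The inequality in the next lemma is a form of the standard necessary condition on the zeros of a generator matrix of an MDS code \cite{dsy}.

\begin{lemma}\label{lem:obstruction}
Let $T$ be nonsingular of order $2q$. If $J\neq\emptyset$ and $K$ are disjoint sets of vertices with $J\to K$, then
\begin{equation}\label{eq:JK}
|K|+\sum_{j\in J}\big(q-d^+(j)\big)\leq q.
\end{equation}
Moreover, $T$ is balanced.
\end{lemma}

\begin{proof}
Choose $u$ with $det^{S^2}_q(\mathfrak{V}(T,u))\neq 0$. Take as unknowns linear forms $f_j$ for $j\notin J$ and scalars $h_i$ for $i\in K$. Put $f_j=0$ for $j\in J$ and $h_i=0$ for $i\notin K$, and consider the equations
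$$f_j(u_i)=h_i\qquad (j\notin J,\ i\in N[j]).$$
For $j\in J$ the same equations hold automatically, because $N[j]\cap K=\emptyset$. So any solution satisfies $f_j(u_i)=h_i=f_i(u_i)$ whenever $i\to j$, and $f$ is a motion. It is constant and vanishes on $J$, so $f=0$ and $h=0$. Hence there are at least as many equations as scalar unknowns. Since $|N[j]|=2q-d^+(j)$, this means that
$$|K|\leq\sum_{j\notin J}\big(q-d^+(j)\big).$$
The sum of $q-d^+(j)$ over all vertices is $2q^2-q(2q-1)=q$, and \eqref{eq:JK} follows.

Taking $K=\emptyset$ and $J=T\setminus\{x\}$, we get $d^+(x)\leq q$. Next, let $J$ be a module with $m\geq 2$ vertices, and let $K$ be the set of outside vertices beaten by $J$. Then \eqref{eq:JK} becomes $(m-1)(q-|K|)\leq\binom m2$. This gives $\delta_T(J)=2|K|+m-2q\geq 0$.
\end{proof}

\section{Main Result}

We begin by finding the possible orders of the balanced subtournaments of $T_n$.

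\begin{lemma}\label{lem:ternary}
Let $F$ be a nonempty subtournament of some $T_n$.
\begin{enumerate}
\item If $F$ is regular, then $|F|$ is a power of $3$.
\item If $F$ is balanced, then $F=R^+$ with $R$ regular, or $|F|=4$, or $F$ is the disjoint union of three balanced subtournaments of equal order. In particular $|F|=3^a+3^b$ for some integers $a\geq b\geq 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|F|$ and may assume that $|F|\geq 2$. Take $n$ minimal. Then $F$ meets at least two of the three copies of $T_{n-1}$ in $T_n$. Let $F_0\to F_1\to F_2\to F_0$ be the three intersections, and put $n_i=|F_i|$. Every nonempty $F_i$ is a module of $F$, with
$$\delta_F(F_i)=n_{i+1}-n_{i-1}.$$

If $F$ is regular, then by \eqref{eq:delta} every nonempty $F_i$ is regular and satisfies $\delta_F(F_i)=0$. This is impossible if exactly two parts are nonempty. So $n_0=n_1=n_2$, and the first statement follows by induction.

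Let $F$ be balanced. By averaging \eqref{eq:delta} we have $\delta_F(F_i)\leq 1$ for every nonempty part, and equality implies that $F_i$ is regular. If only two parts are nonempty, say $F_0$ and $F_1$, then $\delta_F(F_0)=n_1=1$. So $F=F_0^+$ with $F_0$ regular, and $|F|=3^a+1$.

Suppose that all three parts are nonempty. Since $|F|$ is even, we have $\delta_F(F_i)\equiv n_i \pmod 2$. A part of even order has at least two vertices, so it satisfies $0\leq\delta_F(F_i)\leq 1$, and hence $\delta_F(F_i)=0$. If all three orders are even, then they are equal, and by \eqref{eq:delta} every $F_i$ is balanced. By induction $|F|=3n_0$ has the required form.

Otherwise exactly one order is even, say $n_0$. Then $n_1=n_2$, and $\delta_F(F_1)=-\delta_F(F_2)$. These two numbers are odd and at most $1$, so one of them equals $-1$. The corresponding part must be a single vertex. Thus $n_1=n_2=1$ and $n_0=2$, and $|F|=4=3+1$.
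\end{proof}

\begin{theorem}\label{th:main}
Let $n\geq 1$ and $d=\frac{3^n+1}{2}$. There is a matrix $\mathfrak{V}=(v_{i,j})_{1\leq i<j\leq 2d}$, whose columns are positive probability vectors in $V_d$, such that
$$\Sigma(\mathfrak{V})=\Sigma^*(\mathfrak{V})=\{q\leq d\;:\;2q=3^a+3^b\text{ for some integers }a\geq b\geq 0\}.$$
This set has $\binom{n+1}{2}+1$ elements. In particular $det^{S^2}_d(\mathfrak{V})\neq 0$, while the $4$-minors of $\mathfrak{V}$ vanish in every basis.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:generic} it is enough to show that the set on the right is $\Sigma(T_n^+)$. A nonsingular subtournament of $T_n^+$ is balanced by Lemma \ref{lem:obstruction}, and it is contained in $T_{n+1}$. By Lemma \ref{lem:ternary} its order has the form $3^a+3^b$.

Conversely, let $3^a+3^b\leq 3^n+1$ with $a\geq b\geq 0$. Then either $(a,b)=(n,0)$ or $a\leq n-1$. In the first case we use $T_n^+$ itself, which is nonsingular by Lemma \ref{lem:build}(1). In the second case we start with the nonsingular tournament $T_{a-b}^+\subseteq T_{a-b+1}$ and apply the operation $C$ exactly $b$ times. By Lemma \ref{lem:build}(2) we obtain a nonsingular subtournament of $T_{a+1}\subseteq T_n$, of order $3^b(3^{a-b}+1)=3^a+3^b$. Finally, different pairs $(a,b)$ give different expansions in base $3$, which gives the number of elements.
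\end{proof}

\begin{example}
Take $n=2$. Orient the triples $A=\{1,2,3\}$, $B=\{4,5,6\}$ and $D=\{7,8,9\}$ cyclically, let $A\to B\to D\to A$, and let $10$ be a sink. Whenever $i\to j$, let $v_{i,j}\in V_5$ be the binomial distribution with four trials and success probability $\frac{i}{10}$. The determinant of any five of these nine distributions is a nonzero multiple of a Vandermonde determinant. By Lemma \ref{lem:build}(1), this $5\times 45$ matrix has nonzero $det^{S^2}_5$. By Lemmas \ref{lem:obstruction} and \ref{lem:ternary}, its $4$-minors vanish in every basis. So in every basis it has $S^2$-rank $5$, and also an $S^2$-rank that is at most $3$.
\end{example}

Theorem \ref{th:main} gives no gap at the orders $5,6,9,14,\dots$. We now show that a gap can occur at every order $q\geq 4$, immediately below a nonzero minor.

\begin{theorem}\label{th:step}
For every $q\geq 4$ there is a matrix $\mathfrak{V}=(v_{i,j})_{1\leq i<j\leq 2q+2}$, whose columns are positive probability vectors in $V_{q+1}$, such that $det^{S^2}_{q+1}(\mathfrak{V})\neq 0$ and the $q$-minors of $\mathfrak{V}$ vanish in every basis.
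\end{theorem}

\begin{proof}
Put $d=q+1$. By Lemma \ref{lem:generic} we need a nonsingular tournament of order $2d$ that has no nonsingular subtournament of order $2d-2$.

For $d=6$ take $C[T_1^+]\subseteq T_3$, which is nonsingular by Lemma \ref{lem:build}. By Lemmas \ref{lem:obstruction} and \ref{lem:ternary}, a nonsingular subtournament of order $10$ would have a sink. This is impossible, since all out-degrees in $C[T_1^+]$ are at least $4$.

Let $d=5$ or $d\geq 7$. We construct recursively a regular tournament $T$ of order $2d-1$ in which any two vertices beat a common vertex. We start from a regular tournament $R$ of order $2d-7$. For $d=5$ this is the cyclic triangle. For $d=7$ and $d=9$ it is the quadratic residue tournament of order $p=7$ and $p=11$ respectively, in which any two vertices beat $\frac{p-3}{4}$ common vertices. In the remaining cases it is the tournament constructed for $d-3$. Split $R$ into sets $Z$ and $W$ with $|Z|=d-2$ and $|W|=d-5$. Add two cyclic triangles $X$ and $Y$, and put
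$$X\to Y\to Z\to X,\qquad X\to W\to Y.$$
Every out-degree of the resulting tournament $T$ is $d-1$.

Two vertices of $X\cup W$ beat all of $Y$, two vertices of $Y$ beat all of $Z$, and two vertices of $Z$ beat all of $X$. A vertex $y\in Y$ and a vertex of $X\cup W$ both beat the successor of $y$ in $Y$, and the same argument applies to a vertex of $X$ and a vertex of $Z$. A vertex $z\in Z$ beats $d-4>|W|$ vertices of $R$. So it beats a vertex of $Z$, which is also beaten by all of $Y$. Finally, a vertex of $Z$ and a vertex of $W$ beat a common vertex of $R$, by the choice of $R$. Thus $T$ has the stated property.

The tournament $T^+$ is nonsingular. If we delete two vertices of $T$ from it, then a vertex beaten by both keeps its out-degree $d=q+1$, so the result is not balanced. The other subtournaments of order $2q$ are of the form $F=T\setminus\{v\}$. If $v\in Y\cup W$ then $\delta_F(X)=-1$, and if $v\in Z$ then $\delta_F(Y)=-1$, so again $F$ is not balanced. If $v\in X$, take $J=Z$ and $K=X\setminus\{v\}$. Every vertex of $Z$ has out-degree $q-1$ in $F$, so the left side of \eqref{eq:JK} equals $2+(d-2)=q+1$. In all cases Lemma \ref{lem:obstruction} shows that the subtournament is not nonsingular.
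\end{proof}

\begin{remark}
It follows that for $q\geq 4$ no power of $det^{S^2}_{q+1}(\mathfrak{V})$ belongs to the ideal generated by the $q$-minors of the matrices $g\mathfrak{V}$, $g\in GL_{q+1}(k)$, where the entries of $\mathfrak{V}$ are indeterminates. In particular $det^{S^2}_{q+1}$ has no Laplace expansion in terms of these minors, even with polynomial coefficients.
\end{remark}

In Theorem \ref{th:main} the ratio of two consecutive elements of $\Sigma^*(\mathfrak{V})$ is bounded. Random tournaments give much longer gaps. We use the theorem of McKay \cite{mck} that, as $m\to\infty$ through odd values, a uniformly random tournament on $m$ labeled vertices is regular with probability
\begin{equation}\label{eq:mckay}
(1+o(1))\left(\frac{2}{\pi m}\right)^{(m-1)/2}\left(\frac me\right)^{1/2}.
\end{equation}

\begin{theorem}\label{th:long}
For every sufficiently large $d$ there is a matrix $\mathfrak{V}=(v_{i,j})_{1\leq i<j\leq 2d}$, whose columns are positive probability vectors in $V_d$, such that $det^{S^2}_d(\mathfrak{V})\neq 0$ and the $q$-minors of $\mathfrak{V}$ vanish in every basis for all $12d^{2/3}\leq q\leq d-2$.
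\end{theorem}

\begin{proof}
Let $P_m$ be the largest probability with which a uniformly random tournament on $m$ labeled vertices has a prescribed vector of in-degrees. We first recall the standard fact that this maximum is attained when the in-degrees differ by at most one. Suppose that the in-degree prescribed at $i$ exceeds that at $j$ by at least two. Fix the edges that avoid $\{i,j\}$, and for every other vertex fix the number of its edges directed toward $\{i,j\}$. There remain $t$ binary choices, each of which adds one to the in-degree of either $i$ or $j$. The number of completions is zero, or it is $\binom tx$ with $x\geq t-x+2$. Moving one unit from $i$ to $j$ replaces it by $\binom{t}{x-1}\geq\binom tx$, which proves the fact.

Thus $P_m$ is given by \eqref{eq:mckay} for odd $m$. For even $m$, exposing the edges at one vertex gives $P_{m+1}=\binom{m}{m/2}2^{-m}P_m$. So there are absolute constants $c_1,c_2>0$ such that for all $m\geq 1$
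\begin{equation}\label{eq:Pm}
c_1\, m\left(\frac{2}{\pi m}\right)^{m/2}\leq P_m\leq c_2\, m\left(\frac{2}{\pi m}\right)^{m/2}.
\end{equation}

Put $N=2d-1$, and let $R$ be a uniformly random tournament of order $N$, conditioned to be regular. Call a set $F$ of $m$ vertices \emph{bad} if every in-degree of the subtournament $F$ is at least $\lceil m/2\rceil-1$. We show that with probability tending to one there is no bad set with $15N^{2/3}\leq m\leq N-3$. Fix such an $m$ and a set $F$ of this size, and put $r=N-m$. Below, $c$ denotes absolute constants.

If $R$ is regular and $F$ is bad, then each vertex of $F$ is beaten by at most $\frac{r+1}{2}$ vertices outside $F$. Before conditioning, these $m$ events are independent, and each has probability at most $\frac78$ because $r\geq 3$. Once the edges between $F$ and its complement are given, regularity prescribes the in-degrees inside $F$. By \eqref{eq:Pm} and the inequality $(N/m)^m\leq e^r$ we get
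\begin{equation}\label{eq:bad1}
\Pr(F\text{ is bad})\leq \left(\tfrac78\right)^m\frac{P_m}{P_N}\leq cN^r\left(\tfrac78\right)^m.
\end{equation}

For a second estimate, notice that a bad set has only one possible vector of in-degrees if $m$ is odd, and at most $\binom{3m/2-1}{m/2}\leq 3^m$ if $m$ is even. Expose first the edges inside $F$, then the edges between $F$ and its complement, and then the remaining edges. At the second step each vertex of $F$ must be beaten by a prescribed number of the $r$ outside vertices, which has probability at most $\sqrt{2/(\pi r)}$. At the third step the in-degrees inside the complement are prescribed. By \eqref{eq:Pm},
\begin{equation}\label{eq:bad2}
\Pr(F\text{ is bad})\leq 3^mP_m\left(\frac{2}{\pi r}\right)^{m/2}\frac{P_r}{P_N}\leq cN\,3^m\,m^{-m/2}\left(\frac Nr\right)^{N/2}.
\end{equation}

For large $N$, the expected number of bad sets of size $m$ is therefore bounded as follows.
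\begin{enumerate}
\item If $r\leq N/\ln^2N$, then by \eqref{eq:bad1} it is at most $cN^{2r}(\frac78)^m\leq c\,e^{2N/\ln N}(\frac78)^{N/2}$.
\item If $r>N/\ln^2N$ and $m\geq N/2$, then by \eqref{eq:bad2} it is at most $cN6^N(N/2)^{-N/4}(\ln N)^N$.
\item If $15N^{2/3}\leq m<N/2$, then $(N/r)^{N/2}\leq e^m$ and $\binom Nm\leq(eN/m)^m$. By \eqref{eq:bad2} it is at most $cN(3e^2N/m^{3/2})^m\leq cN2^{-m}$.
\end{enumerate}
The sum of these bounds over $m$ tends to zero. So for large $d$ there is a regular tournament $R$ with no bad set in the stated range.

The tournament $R^+$ is nonsingular by Lemma \ref{lem:build}(1). Suppose that it has a nonsingular subtournament of order $2q$ with $12d^{2/3}\leq q\leq d-2$. By Lemma \ref{lem:obstruction} all the in-degrees of this subtournament are at least $q-1$. Removing $\infty$, if it is present, we obtain a bad set of size $m\in\{2q-1,2q\}$.For large $d$ we have $15N^{2/3}\leq m\leq N-3$, which is a contradiction. The theorem now follows from Lemma \ref{lem:generic}.
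\end{proof}

\begin{remark}
Let $\Phi(q)$ be the supremum of the orders of the nonzero minors, over all matrices whose $q$-minors vanish in every basis. For the usual determinant the corresponding number is $q-1$. Theorem \ref{th:two} gives $\Phi(2)=1$, and Theorem \ref{th:main} gives $\Phi(q)=\infty$ whenever $2q$ is not a sum of two powers of $3$. For the remaining orders, Theorem \ref{th:step} gives $\Phi(q)\geq q+1$ if $q\geq 4$, and Theorem \ref{th:long} gives $\Phi(q)\geq\lfloor(q/12)^{3/2}\rfloor$ if $q$ is sufficiently large. We do not know whether $\Phi$ is finite at any of the orders $3,5,6,9,14,\dots$. In particular, we have not decided whether a matrix whose $3$-minors vanish in every basis can have a nonzero $4$-minor.
\end{remark}

\begin{thebibliography}{99}

\bibitem{dsy} S. H. Dau, W. Song, and C. Yuen, \textit{On the existence of MDS codes over small fields with constrained generator matrices}, Proc. IEEE International Symposium on Information Theory (2014), 1787--1791.

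\bibitem{gal} T. Gallai, \textit{Transitiv orientierbare Graphen}, Acta Math. Acad. Sci. Hungar. \textbf{18} (1967), 25--66.

\bibitem{gs} A. Gy\'arf\'as and G. Simonyi, \textit{Edge colorings of complete graphs without tricolored triangles}, J. Graph Theory \textbf{46} (2004), 211--216.

\bibitem{lip} S. R. Lippold, \textit{The algebra of $S^2$-upper triangular matrices}, arXiv:2310.00494.

\bibitem{lss} S. R. Lippold, M. D. Staic, and A. Stancu, \textit{Edge partitions of the complete graph and a determinant-like function}, Monatsh. Math. \textbf{198} (2022).

\bibitem{mar} J. L. Martin, \textit{The slopes determined by $n$ points in the plane}, Duke Math. J. \textbf{131} (2006), 119--165.

\bibitem{mck} B. D. McKay, \textit{The asymptotic numbers of regular tournaments, Eulerian digraphs and Eulerian oriented graphs}, Combinatorica \textbf{10} (1990), 367--377.

\bibitem{sei} D. Seinsche, \textit{On a property of the class of $n$-colorable graphs}, J. Combin. Theory Ser. B \textbf{16} (1974), 191--193.

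\bibitem{sin} D. P. Sinha, \textit{Manifold-theoretic compactifications of configuration spaces}, Selecta Math. (N.S.) \textbf{10} (2004), 391--428.

\bibitem{sta2} M. D. Staic, \textit{The exterior graded Swiss-cheese operad $\Lambda^{S^2}(V)$}, Comm. Algebra \textbf{51} (2023).

\bibitem{m4} M. D. Staic, \textit{Existence of the $det^{S^2}$ map}, arXiv:2205.02178.

\bibitem{cp} M. D. Staic, \textit{Conditional probability matrix and the $S^2$-rank}, arXiv:2205.02183.

\bibitem{ste} R. Steiner, \textit{Subdigraphs of prescribed size and out-degree}, J. Graph Theory \textbf{105} (2024).

\bibitem{ww} N. White and W. Whiteley, \textit{The algebraic geometry of motions of bar-and-body frameworks}, SIAM J. Algebraic Discrete Methods \textbf{8} (1987), 1--32.

\end{thebibliography}

\end{document}
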